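# Lower Bounds for Tuning the Switching Rate when Mixing Past Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet and Warmuth (2002) asked whether the parameters of their algorithm for mixing past posteriors can be tuned on-line. We study the regret against the run of that algorithm with the best switching rate $\alpha$ in hindsight. For Fixed Share this regret is $O(\ln T)$ in $T$ trials. For their schemes, under the entropic loss with outcomes in $[0,1]$, we show that every learner has worst-case regret $\Omega(T)$. This holds with polynomially many experts, even if $\alpha$ is confined to $[1/T,2/T]$. For a fixed interval of rates and their main scheme, polylogarithmically many experts suffice.

For the square loss and a fixed interval of sufficiently small rates, we prove a bound of $\Omega(T/\ln T)$ with polynomially many experts. With exponentially many experts, this bound also holds for binary outcomes. The log loss with binary outcomes and learning rate one is an exception. There a learner that knows $T$ can achieve regret $\ln(1+\pi T)$, although every Bayes mixture over a fixed interval of rates has linear worst-case regret.

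**Keywords:** on-line learning, shifting experts, share updates, parameter tuning, lower bounds.

## 1. Introduction

In prediction with expert advice, a master algorithm combines the predictions of $n$ experts over $T$ trials. It keeps a weight for each expert and reduces the weights of those that predict badly. When the best expert changes over time, small weights must be able to recover. The Fixed Share algorithm of Herbster and Warmuth (1998) therefore redistributes a fraction $\alpha$ of the weight uniformly in each trial.

Bousquet and Warmuth (2002) redistribute this fraction according to the algorithm's own past posteriors, so that previously successful experts recover faster. Their bounds were improved by Koolen et al. (2012), Cesa-Bianchi et al. (2012) and Robinson and Herbster (2021).

The best value of $\alpha$ depends on the data, and Bousquet and Warmuth asked whether it can be tuned on-line. The question has two readings. The weaker one asks a learner to match the tuned loss *bound*, which can be done by aggregating over the rates $k/(T-1)$. The stronger one asks it to match the actual *loss* of the best rate.

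For Fixed Share, the stronger goal costs only $O(\ln T)$, and a mixture over a grid of rates attains it (see Monteleoni and Jaakkola, 2003, de Rooij and van Erven, 2009, and Koolen and de Rooij, 2013). We know of no corresponding upper or lower bound for mixing past posteriors.

We show that the stronger goal is unattainable in the protocol of Bousquet and Warmuth, where outcomes lie in $[0,1]$. Under the entropic loss, the minimax regret against the best rate is $\Theta(T)$ for their Uniform Past and Decaying Past schemes, and also for the later geometric scheme. Under the square loss, with a fixed interval of small rates, it is $\Omega(T/\ln T)$ for their schemes. These bounds apply to all learners, whatever their running time. The experts' predictions can even be announced in advance.

The reason is that each past posterior is stored *after normalization*. Recalling one group of experts therefore divides the weight of another group by a number computed earlier. On a logarithmic scale this is a subtraction, and a few subtractions implement a tent map. We make the algorithm iterate this map from a starting point determined by $\alpha$, while it incurs no loss. For every sequence of coin flips, some value of $\alpha$ then predicts the flips better than chance.

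Extracting many bits from one real parameter is a familiar idea in analog computation (Siegelmann and Sontag, 1994), and our nested-interval argument is standard in one-dimensional dynamics (Li and Yorke, 1975). Gupta and Roughgarden (2017) proved an impossibility result for on-line tuning of greedy heuristics, whose performance is discontinuous in the parameter. In our case the dependence is smooth, and the task is to carry out the computation inside a prescribed learning algorithm.

Section 2 gives the definitions. Section 3 describes the construction, and Section 4 proves the lower bounds. Section 5 treats binary outcomes, including the exceptional case of Bayes rule.

## 2. Preliminaries

In trial $t$ the learner sees advice $x_t\in[0,1]^n$, predicts $\hat y_t\in[0,1]$, and receives an outcome $y_t\in[0,1]$. We consider the square loss $L(y,x)=(y-x)^2$ and the entropic loss
$$L(y,x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}.$$
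For binary outcomes the latter is the log loss.

The Mixing Algorithm starts with $v_1=p_0=\frac1n\mathbf 1$, predicts $\mathrm{pred}(v_t,x_t)$, and updates
$$p_{t,i}=\frac{v_{t,i}\,g_{t,i}}{\sum_jv_{t,j}\,g_{t,j}},\qquad v_{t+1}=(1-\alpha)p_t+\alpha\sum_{q=0}^{t-1}\kappa_t(q)\,p_q .$$
We call $p_t$ the *posterior*, $g_{t,i}=e^{-\eta L(y_t,x_{t,i})}$ the *multiplier* of expert $i$, and the family of probability vectors $\kappa_t$ the *kernel*. We also write $v_s=\sum_{q<s}\beta_s(q)p_q$. For a set $X$ of experts, $p_t(X)$ and $v_t(X)$ denote total weights.

The prediction function is assumed to satisfy the usual realizability condition
$$L(y,\mathrm{pred}(v,x))\le-\frac1\eta\ln\sum_iv_ie^{-\eta L(y,x_i)}.\tag{1}$$
We also assume that it returns $1/2$ whenever the weighted advice is symmetric about $1/2$. For the square loss, this covers the weighted average with $\eta=1/2$ and Vovk's prediction function with $\eta=2$ (see Bousquet and Warmuth, 2002). For the entropic loss we always use the weighted average, with $\eta=1$ unless stated otherwise.

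The kernels of interest are the following.

- **Decaying Past:** $\kappa_t(q)\propto(t-q)^{-\gamma}$ with $\gamma\ge0$. The case $\gamma=0$ is Uniform Past, and $\gamma=1$ is the main scheme of Bousquet and Warmuth.
- **Geometric** (Robinson and Herbster, 2021): $\kappa_t(q)=\theta(1-\theta)^{t-q-1}$ for $q\ge1$ and $\kappa_t(0)=(1-\theta)^{t-1}$, with $0<\theta<1$.

**Definition 1** *A kernel is regular if each $\kappa_t$ is positive, and is nondecreasing on $1\le q<t$. It has recall $(K,W)$ on an interval $I$ if $\beta_s(q)\ge1/K$ for all $\alpha\in I$ and all $0\le q<s\le T$ with $s-q\le W$. We take $K$ to be an integer.*

Let $L_{1..T}(\alpha)$ be the total loss of the Mixing Algorithm with rate $\alpha$. We study
$$R(n,T,I)=\inf_{\text{learners}}\ \sup_{\text{sequences}}\Big(\sum_{t=1}^TL(y_t,\hat y_t)-\inf_{\alpha\in I}L_{1..T}(\alpha)\Big).$$
Always predicting $1/2$ shows that $R\le T\ln2$. For comparison, we record the standard discretization argument for Fixed Share, which is the case $\kappa_t(0)=1$.

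**Lemma 2** *For Fixed Share with the weighted average, either loss, and $I\subseteq[1/T,1-1/T]$, we have $R(n,T,I)=O(\ln T)$ uniformly in $n$.*

**Proof** Each weight is a ratio of polynomials in $\alpha/(1-\alpha)$ with nonnegative coefficients and degree at most $T$. Its logarithm is therefore $T$-Lipschitz in $\ln\frac\alpha{1-\alpha}$, and the total loss is $O(T^2)$-Lipschitz. A grid of $O(T^2\ln T)$ rates approximates the best loss within one. Exponential weights over this grid adds $O(\ln T)$. ■

## 3. The Construction

Let $\rho=e^{-\eta L(1/2,0)}$. Thus $\rho=e^{-\eta/4}$ for the square loss and $\rho=0$ for the entropic loss. Fix $b_0<1-\rho$, let $I=[a,b]\subset(0,b_0]$, and put
$$r=\frac{\rho}{1-b_0}<1,\qquad w_*=\frac{1-r}2.$$

We measure weights in powers of $H=K^{C_0}$, where $C_0$ is a large absolute integer, and write $\delta=1/C_0$. Throughout, $K$ is assumed to exceed a sufficiently large constant depending on $C_0$, $\eta$ and $b_0$. Let $D$ be the least positive integer with $r^D\le H^{-17}$. Then $D=O(\ln K)$ and $D\le K$. If $\rho=0$, then $D=1$.

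### 3.1 Controlling the Multipliers

We replace each expert by two twins that always have equal losses. The total weights of the pairs follow the Mixing Algorithm, so we continue to call a pair an expert.

In a *control trial*, the outcome is $1/2$ and the twins of expert $i$ predict $1/2\pm e_i$. By choosing $e_i$ we can give this expert any multiplier in $[\rho,1]$. For every $\alpha$, the algorithm predicts $1/2$ and has loss zero.

A *phase favoring $F$* consists of $D$ control trials with multiplier $1$ on the set $F$ and $\rho$ elsewhere. During a phase,
$$\frac1{p_t(F)}\le1+\frac\rho{v_t(F)},\qquad v_{t+1}(F)\ge(1-b_0)p_t(F).$$
If $F$ has weight $v$ in the first trial, its last posterior weight $p$ thus satisfies $1/p\le1/(1-r)+r^D/v$. Hence
$$v\ge H^{-17}\quad\Longrightarrow\quad p\ge w_*.\tag{2}$$

### 3.2 Storing Numbers in Past Posteriors

Assume recall $(K,W)$. A *register* is a set $X$ of experts that is *born* at some trial $\tau$ and is *live* for at most $W$ further trials. We require that $p_\tau(X)>0$ and that, for every later trial $s$ of its life,
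$$\sum_{q<\tau}\beta_s(q)p_q(X)\le Kp_\tau(X).\tag{3}$$
These conditions must hold for every $\alpha\in I$. Live registers are disjoint.

After trial $t$, the *peak* of $X$ is $M(X)=\max_{\tau\le q\le t}p_q(X)$, and its *depth* is $-\log_HM(X)\ge0$. By recall and (3), for every $s>t$ in its life,
$$\frac{M(X)}K\le\sum_{q\le t}\beta_s(q)p_q(X)\le2KM(X).\tag{4}$$

**Lemma 3** *A phase changes the depth of a live register outside the favored set by at most $3\delta$. Suppose the favored set is the union of $j\le Kw_*/2$ live registers with depths $d_1,\dots,d_j$, where $\min_ld_l\le16$. Then the new depth of the $i$-th register is within $3\delta$ of $d_i-\min_ld_l$.*

**Proof** Let the phase start after trial $t$, and let $M$ denote the peaks at that time. If $X$ is not favored, then $p_s(X)\le v_s(X)$. By (3), its peak increases by at most $KM(X)$ per trial. The total factor is at most $1+KD\le K^3$.

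For a favored register $X$, let $E_s(X)$ be the sum in (4). With $Z_s$ denoting the normalizer in trial $s$, we have
$$p_s(X)=\frac1{Z_s}\Big(E_s(X)+\sum_{t<q<s}\beta_s(q)p_q(X)\Big).$$
So $p_s(X)$ is a nonnegative combination of $E_{t+1}(X),\dots,E_s(X)$, with the same coefficients for all favored registers. Let $c_s$ be the sum of these coefficients. Then (4) gives
$$c_sM(X)/K\le p_s(X)\le2Kc_sM(X).$$

Let $M_*$ be the largest favored peak. Since weights are at most one, $c_s\le K/M_*$. The favored set starts with weight at least $M_*/K\ge H^{-17}$, so (2) gives $c_s\ge w_*/(2jKM_*)$ in the last trial. The new peak of $X$ is therefore within a factor $K^3$ of $M(X)/M_*$. ■

### 3.3 Iterating a Tent Map

A *variable* is a triple of registers that hold approximate copies of one number. Our sequences start with a *seed*, a run of control trials ending in the birth of a variable $U$ with three equal depths. The seed is followed by $N$ *rounds* of the following form.

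1. **Load.** Control trials create new variables $Y$ and $A$, whose depths are within $3\delta$ of $6$ and $15$ respectively. The depths of $U$ change by at most $3\delta$.
2. **Compare.** One phase favors $U\cup Y$.
3. **Test.** In one trial, the experts of $U$ predict $1/4$, those of $Y$ predict $3/4$, and all others predict $1/2$. In round $j$ the outcome is $1/4$ if $z_j=0$ and $3/4$ if $z_j=1$, where $z_j$ is a bit.
4. **Subtract.** For each of the six registers $X$ of $U$ and $Y$ in turn, one phase favors $A\cup X$.

A round may end with up to eight more phases that do not favor $A$. The variable $A$ then becomes the next $U$. In any trials left after the last round, all advice and outcomes equal $1/2$.

The seeds and loads are given in Section 4. None of the advice will depend on $z$ or on $\alpha\in I$.

Let $u_j(\alpha)$ be the depth of the first register of $U$ at the start of round $j$. For fixed $z_1,\dots,z_{j-1}$, this is continuous in $\alpha$, because the peak is positive and is a maximum of finitely many continuous functions. Define
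$$f(u)=(15-3|u-6|)_+ .$$

**Lemma 4** *If $C_0$ is large enough, the following holds for all $\alpha\in I$, all $z$ and all $j$. After the comparison, the depths of $U$ and $Y$ are within $0.01$ of $(u_j-6)_+$ and $(6-u_j)_+$ respectively. Moreover, $|u_{j+1}-f(u_j)|\le0.01$.*

**Proof** First ignore the errors. By Lemma 3, the comparison sends $(u,6)$ to $((u-6)_+,(6-u)_+)$. A subtraction using a register of depth $d'$ sends the depth $d$ of $A$ to $(d-d')_+$. The six subtractions therefore produce $f(u)$. Each of these phases favors a register of depth at most $15$, so Lemma 3 continues to apply while the errors are below one.

In the test trial, $U\cup Y$ has weight at least $(1-b_0)w_*$ by (2). The normalizer is thus at least a positive constant. By (4), the test changes each depth by at most $3\delta$.

Until the subtractions that consume a variable, its three registers are either all favored or all not favored in each phase. The differences between their depths grow by at most $6\delta$ per phase, load or test. These differences are thus $O(\delta)$, independently of earlier rounds.

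A round therefore applies a bounded number of $2$-Lipschitz operations to inputs with error $O(\delta)$. Each operation adds error at most $3\delta$. All resulting errors are at most an absolute constant times $\delta$. ■

**Lemma 5** *Suppose $u_1(a)\le1$ and $u_1(b)\ge11$. Let $J_0=[1,5]$ and $J_1=[7,11]$. For every $z\in\{0,1\}^N$ there is $\alpha_z\in I$ with $u_j(\alpha_z)\in J_{z_j}$ for all $j\le N$. For uniformly random $z$, every learner has expected regret at least $cN$, where $c>0$ depends only on the loss, $\eta$ and $b_0$.*

**Proof** We construct nested closed intervals $I_j$ with $u_j(I_j)\supseteq[1,11]$, starting from $I_1=I$. By continuity, $I_j$ has a closed subinterval $I_{j+1}$ whose image under $u_j$ is exactly $J_{z_j}$. At the endpoints of $J_{z_j}$, the function $f$ takes the values $0$ and $12$. By Lemma 4 and continuity, $u_{j+1}(I_{j+1})\supseteq[1,11]$. Choose $\alpha_z\in I_{N+1}$.

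Consider a test under the rate $\alpha_z$. The variable that predicts on the wrong side of $1/2$ has depths at least $0.99$. By (4), its weight is at most $6KH^{-0.99}\le1/K$. The other variable therefore has weight at least $w_+=(1-b_0)w_*/2$.

Let $L_0$ be the loss of the prediction $1/2$, which is the same for both outcomes. Let $L_1<L_0$ be the loss of the correct variable. By (1), the algorithm's loss is at most
$$L_0-\frac1\eta\ln\Big(1+w_+\big(e^{\eta(L_0-L_1)}-1\big)-\frac1K\Big)\le L_0-c.$$
Its loss in all other trials is zero. By convexity and symmetry of the loss, any learner has expected loss at least $L_0$ in each test. ■

## 4. The Lower Bounds

It remains to supply the seeds and loads. For the square loss we draw new registers from a reservoir of unused experts. For the entropic loss we reuse old registers.

### 4.1 The Square Loss

**Theorem 6** *Consider the square loss, and fix $\eta$ and $b_0<1-e^{-\eta/4}$. There is a constant $C$ with the following property. Suppose the kernel has recall $(K,C\ln K)$ on $I=[a,b]\subset(0,b_0]$, where $K\ge C$ and $(b-a)T\ge C\ln K$. Then for some $n\le K^{C/(b-a)}e^{T/K}$,*
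$$R(n,T,I)\ge\frac T{C\ln K}.$$

**Proof** *The seed.* Give a set $U$ multiplier $1$ and all other experts multiplier $\rho$. We show that the weight of $U$ grows exponentially faster under rate $a$ than under rate $b$.

Write $w_t(\alpha)=p_t(U)$ and $V_t(\alpha)=v_t(U)$, and omit the argument when $\alpha=a$. Then
$$w_t(\alpha)=\frac{V_t(\alpha)}{\rho+(1-\rho)V_t(\alpha)}.\tag{5}$$
The seed ends at the first trial $h$ with $w_h\ge3/H$. Put $\mu=r^{-1/2}>1$. For $t<h$, equation (5) gives
$$w_{t+1}\ge\frac{(1-b_0)w_t}{\rho+3/H}\ge\mu w_t.$$
Since $w_t$ is increasing, induction gives $w_t(\alpha)\le w_t$ for all $\alpha\in I$ and $t\le h$. The same growth inequality therefore holds for every $\alpha\in I$.

Let $c'=(b-a)(1-1/\mu)/2$. For $0<\sigma\le\frac12\ln\mu$, we have
$$\xi:=\sup_{d\ge1}(e^{\sigma d}-1)\mu^{-d}\le\sigma\sup_{d\ge1}d\mu^{-d/2}.$$
We can thus choose $\sigma=\Theta(b-a)$ such that $\xi\le c'$ and $\sigma\le c'$. Put $\Pi_t=\prod_{q<t}(1+w_q/\rho)$. Geometric growth implies $\Pi_h\le2$. We claim that
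$$w_t(b)\le\Pi_te^{-\sigma(t-1)}w_t\qquad(0\le t\le h).\tag{6}$$

This holds for $t=0,1$, where the weights do not depend on $\alpha$. Suppose it holds up to $t$, where $1\le t<h$. Let $\bar w=\sum_q\kappa_t(q)w_q\le w_t/\mu$. Then
$$\begin{aligned}
\frac{V_{t+1}(b)}{\Pi_te^{-\sigma(t-1)}}
&\le(1-b)w_t+b\bar w+\xi w_t\\
&=V_{t+1}-(b-a)(w_t-\bar w)+\xi w_t\\
&\le V_{t+1}-c'w_t\ \le\ e^{-\sigma}V_{t+1}.
\end{aligned}$$
The last step uses $V_{t+1}\le w_t$. By (5), we have $w_{t+1}(b)\le V_{t+1}(b)/\rho$ and $V_{t+1}/\rho\le(1+w_t/\rho)w_{t+1}$. This proves (6).

Set
$$h_0=\lceil1+12\sigma^{-1}\ln H\rceil,\qquad n_0=\lceil H^{15}e^{T/K}\rceil.$$
Use $3n_0\lceil H\rho^{-h_0}\rceil$ experts, and let $U$ consist of three registers of $n_0$ experts each. Including twins, the total is within the stated bound.

Since $w_t\le\rho^{-t}w_0$, we have $h\ge h_0$. So (6) gives $u_1(b)\ge11$, while $u_1(a)\le1$ by the definition of $h$. Condition (3) holds because $w_t(\alpha)$ increases with $t$. Geometric growth also gives $h=O(\ln K/(b-a))$, so $h\le T/2$.

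*The loads.* The reservoir $S$ consists of all experts not yet assigned to a register. They have identical histories. A load is one phase favoring $S$. At its end we remove three registers of size $\lceil|S|H^{-6}\rceil$ and three of size $\lceil|S|H^{-15}\rceil$. At least a fraction $e^{-1/K}$ of $S$ remains, so $|S|\ge H^{15}$ throughout.

After the seed, $S$ has posterior weight at least $1-3/(\rho H)\ge1/2$. Thus (2) applies to the first load. By induction and recall, $S$ starts every later load with weight at least $w_*/(2K)$, so (2) applies again.

At the end of a load, each member of $S$ has weight at least $w_*/|S|$, and it has never had weight above $1/|S|$. This gives (3) and the required depths.

A round lasts $8D+1=O(\ln K)$ trials, and a register lives for at most two rounds. The assumed recall therefore suffices, and Lemma 5 completes the proof. ■

### 4.2 The Entropic Loss

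Here all multipliers in $[0,1]$ are available, and a phase is a single trial.

**Theorem 7** *Consider the entropic loss, and fix $0<\varepsilon<1$. There is a constant $C$ with the following property. Let $I=[a,b]$ with $0<(1+\varepsilon)a\le b\le1-\varepsilon$. Suppose the kernel is regular and has recall $(K,34)$ on $I$, where $K\ge C$ and $T\ge C\ln K$. Then for some $n\le K^C$,*
$$R(n,T,I)\ge T/C.$$

**Proof** By shrinking $I$, we may assume $b=(1+\varepsilon)a$. Take $b_0=1-\varepsilon$. We use $n'=H^{C_1}$ pairs of twins, where the integer $C_1\ge18$ depends on $\varepsilon$. Multipliers that are not specified are zero.

In test trials, we let the twins outside $U\cup Y$ predict $0$ and $1$ instead of $1/2$. This makes their multipliers zero without changing the weighted average. The proofs of Lemmas 4 and 5 are unaffected.

*The seed.* Let $U$ consist of three experts, and define $w_t(\alpha)$ and $V_t(\alpha)$ as before. In each seed trial, give positive multipliers only to $U$ and to one previously unused helper. Choose their ratio so that $w_t(a)=\mu^tw_0$, where now $\mu=8/\varepsilon$. Stop at the first $h$ with $w_h(a)\ge3/H$.

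For $t\ge1$, the helper of trial $t+1$ has weight $\alpha\kappa_t(0)/n'$. The odds $o_t=w_t/(1-w_t)$ therefore satisfy
$$\frac{o_{t+1}(\alpha)}{o_{t+1}(a)}=\frac a\alpha\cdot\frac{V_{t+1}(\alpha)}{V_{t+1}(a)}.\tag{7}$$
Induction gives $w_t(\alpha)\le w_t(a)\le3\mu/H$. Since $V_{t+1}(a)\le w_t(a)$ and $V_{t+1}(\alpha)\ge\varepsilon w_t(\alpha)$, equation (7) also gives $o_{t+1}(\alpha)\ge4w_t(\alpha)$. So $w_t(\alpha)$ increases with $t$, and (3) holds at trial $h$.

Put $\lambda=(1+\varepsilon/2)/(1+\varepsilon)$. We claim that $w_t(b)\le\lambda^{t-1}w_t(a)$, which is clear for $t=0,1$. Since $\lambda\mu\ge b/(b-a)$, the claim up to $t$ implies
$$V_{t+1}(b)\le\Big(1-b+\frac b{\lambda\mu}\Big)\lambda^{t-1}w_t(a)\le(1-a)\lambda^{t-1}w_t(a)\le\lambda^{t-1}V_{t+1}(a).$$
Together with (7) and $o_{t+1}(a)\le(1+\varepsilon/2)w_{t+1}(a)$, this proves the claim for $t+1$.

We have $h=\lceil(C_1-1)\ln H/\ln\mu\rceil$. Choose $C_1$ so that $\lambda^{h-1}\le H^{-11}$. Then $u_1(a)\le1$ and $u_1(b)\ge11$. Also $h=O(\ln K)$, so $h\le T/2$.

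*The loads.* Reserve $B=H^{17}$ blocks of seven further experts. Each block consists of an anchor, three experts for $Y$, and three for $A$. The rounds use the blocks in cyclic order. A load is one trial, with multiplier $1$ for the anchor, $H^{-6}$ for $Y$, and $H^{-15}$ for $A$.

Each round ends with eight trials that reset the block of the preceding round. The first seven favor its experts one at a time. The eighth, called the *closing trial*, favors all seven. In the first round, these eight trials simply favor $U$.

A round thus has 17 trials. A block is open for 34 trials and then has posterior weight zero for $17(B-2)$ trials. By recall, each of its experts has posterior weight at least $1/K$ in a closing trial $\tau'$. By regularity, the contribution of the whole open period to that expert's weight at a trial $s\ge\tau'+2$ therefore lies between
$$\beta_s(\tau')/K\quad\text{and}\quad34\,\beta_s(\tau').\tag{8}$$

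The contribution of $p_0$ is positive and the same for all experts. When a block is loaded, its seven weights are consequently within a factor $34K$ of one another. The new depths are then within $3\delta$ of $6$ and $15$.

To check (3), let $s$ be a trial after the load. Every earlier closing trial $\tau'$ of this block is followed by $17(B-2)$ trials $q$ with $\beta_s(q)\ge\beta_s(\tau')$. These stretches are disjoint, so
$$\sum_{\tau'}\beta_s(\tau')\le\frac1{17(B-2)}.$$
By (8), the left side of (3) is at most $1/n'+2/(B-2)\le H^{-16}$. This is below the birth weight of each new register.

Lemma 5 now applies with $N=\lfloor(T-h)/17\rfloor$. ■

Infinite expert losses are not essential here. Only finitely many rates $\alpha_z$ are used, so by continuity the predictions $0$ and $1$ can be moved slightly into $(0,1)$.

### 4.3 Bounds for Specific Mixing Schemes

**Corollary 8** *Fix a kernel from the table and an interval $I=[a,b]$ with $0<a<b<1$. For the square loss, assume $b<1-e^{-\eta/4}$ and, for the Geometric kernel, that $\theta$ is sufficiently small. Then the following bounds hold as $T\to\infty$.*

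| Kernel | Entropic loss: experts sufficient for regret $\Theta(T)$ | Square loss: regret with $n$ unrestricted |
|---|---|---|
| Decaying Past, $0\le\gamma<1$ | $T^{O(1)}$ | $\Omega(T/\ln T)$ |
| Decaying Past, $\gamma=1$ | $(\ln T)^{O(1)}$ | $\Omega(T/\ln\ln T)$ |
| Decaying Past, $\gamma>1$, or Geometric | $O(1)$ | $\Theta(T)$ |

*In every row, $T^{O(1)}$ experts suffice for square-loss regret $\Omega(T/\ln T)$. They also suffice for entropic regret $\Theta(T)$ on $I=[k/T,2k/T]$, uniformly over $1\le k\le T/4$.*

**Proof** For Decaying Past, kernel coefficients with lag at most $W$ are at least $W^{-\gamma}/\sum_{d\le T}d^{-\gamma}$. In the three rows we may therefore take $K=T^2$, $K=\lceil\ln T\rceil^2$ and $K=O(1)$.

For the Geometric kernel, these coefficients are at least $\theta(1-\theta)^W$. A constant $K$ suffices for $W=34$. It also suffices for $W=C\ln K$ if $\theta\le1/(4C)$.

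For the last two statements take $K=T^3$, with $\varepsilon=1/2$ in the second. ■

## 5. Additional Observations on Binary Outcomes

### 5.1 Other Losses and Learning Rates

With more experts, the outcome $1/2$ can be replaced by a coin flip.

**Corollary 9** *Restrict the outcomes to $\{0,1\}$. Consider either the square loss with $0<\eta\le2$ and $\rho=e^{-\eta/4}\cosh(\eta/2)$, or the log loss with $0<\eta<1$ and $\rho=2^{\eta-1}$. Then Theorem 6 holds for every $b_0<1-\rho$, with its bound on $n$ multiplied by $2^T$.*

**Proof** Replace each pair of twins by a family indexed by $e\in\{0,1\}^T$, and let all outcomes be fair coin flips. In control trial $t$, favored families predict $1/2$. In every other family, member $e$ predicts $e_t$.

The weight of member $e$ before this trial depends only on $e_1,\dots,e_{t-1}$. So the weighted advice is symmetric and the algorithm predicts $1/2$, which no learner can improve on in expectation. Whatever the outcome, the total weight of a family that is not favored receives the relative multiplier
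$$\frac{1+e^{-\eta L(0,1)}}{2e^{-\eta L(0,1/2)}}=\rho\in(0,1).$$

The control trials of Theorem 6 use only the multipliers $1$ and $\rho$, so its proof applies to the family totals. The tests keep their advice and now have outcome $z_j$. We still have $L_1<L_0$, as Lemma 5 requires. ■

### 5.2 Bayes Rule Can Be Tuned

The condition $\eta<1$ in Corollary 9 cannot be relaxed to $\eta\le1$. Under Bayes rule, the weights can be very sensitive to $\alpha$ only on outcomes that the algorithm itself considers unlikely. A learner can bet on those outcomes.

This is related to the method of Takeuchi and Barron (2024), who enlarge a model using the discrepancy between empirical and expected Fisher information.

**Theorem 10** *For the log loss with binary outcomes and $\eta=1$, every kernel and every $n$ satisfy*
$$R(n,T,(0,1))\le\ln(1+\pi T).$$

**Proof** Write $\alpha=\sin^2(\pi\omega/2)$ with $0<\omega<1$, and let primes denote derivatives in $\omega$. For a probability vector $w$, let
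$$\mathcal I(w)=\sum_{i:\,w_i>0}\frac{(w_i')^2}{w_i}$$
be its Fisher information. All supports below are independent of $\omega$. Our parametrization gives $\mathcal I(\beta_s)\le\pi^2$.

Let $P_t$ be the probability that the algorithm assigns to the first $t$ outcomes. Let $\nu_t$ be its predictive distribution in trial $t$. We write $\mathbb E$ for expectation over $y_t\sim\nu_t$, with the past and $x_t$ fixed.

The vector $v_t$ is a marginal of the joint distribution $\beta_t(q)p_{q,i}$, and marginalization does not increase Fisher information. Together with the chain rule, this gives
$$\mathcal I(\nu_t)+\mathbb E\,\mathcal I(p_t)=\mathcal I(v_t)\le\pi^2+\sum_{q<t}\beta_t(q)\mathcal I(p_q).\tag{9}$$
The equality holds because $p_t$ is the conditional distribution of the expert given the outcome, and the advice does not depend on $\omega$.

Define $\Phi_{t,s}=\mathcal I(p_s)$ for $s\le t$, and recursively
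$$\Phi_{t,s}=\pi^2+\sum_{q<s}\beta_s(q)\Phi_{t,q}\qquad(s>t).$$
By (9), both $\mathcal I(\nu_t)$ and $\mathbb E\,\Phi_{t,t}$ are at most $\Phi_{t-1,t}$. Induction on $s$ gives $\mathbb E\,\Phi_{t,s}\le\Phi_{t-1,s}$ for all $s$.

The increment of $(\ln P_t)'$ in trial $t$ has mean zero and variance $\mathcal I(\nu_t)$. Hence
$$G_t=\big((\ln P_t)'\big)^2+\sum_{s=t+1}^T\Phi_{t,s}$$
satisfies $\mathbb E\,G_t\le G_{t-1}$. Moreover, $\Phi_{0,s}\le\pi^2s$, so $G_0\le\pi^2T^2$.

Now put
$$Q_t=\int_0^1P_t\Big(1+\frac{\pi T}2+\frac{G_t}{2\pi T}\Big)\,d\omega,$$
with $Q_t=0$ if $P_t$ vanishes. Then $Q_0\le1+\pi T$. For any advice $x_t$, the two possible values of $Q_t$ sum to at most $Q_{t-1}$. The learner predicts in proportion to these two values, so its total loss is at most $\ln(Q_0/Q_T)$.

Finally, the inequality of arithmetic and geometric means gives
$$Q_T\ge\int_0^1(P_T+|P_T'|)\,d\omega\ge\sup_\omega P_T.\qquad■$$

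This learner uses $T$, and we make no claim about its running time.

### 5.3 Mixtures over the Rate Still Fail

No choice of prior or grid can replace the learner of Theorem 10.

**Theorem 11** *In the setting of Theorem 10, fix a Decaying Past or Geometric kernel and $I=[a,b]$ with $0<a<b<1$. For all large $T$ there is $n=T^{O(1)}$ such that, for every probability measure $\varphi$ on $I$, some sequence satisfies*
$$\ln\frac{\max_{\alpha\in I}P_T(\alpha)}{\int P_T(\alpha)\,d\varphi(\alpha)}=\Omega(T).$$
*The implied constant does not depend on $\varphi$.*

**Proof** Let every outcome be $1$, and let each expert predict its intended multiplier. Use the seed of Theorem 6 with $b_0=b$, $\rho=(1-b)/2$ and $K=T^3$. After the seed, use the reservoir construction with $\rho=0$. A trial favoring $F$ then has probability $v_t(F)$.

Give every variable 2000 spare registers in addition to its three ordinary ones, replacing $3$ by $2003$ in the seed. Replace the test by 2000 trials, each favoring a single spare register. These registers come from $U$ if $z_j=0$ and from $Y$ if $z_j=1$.

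Rounds still have bounded length, so $N=\Omega(T)$. After increasing $C_0$, Lemma 4 and the first assertion of Lemma 5 hold with the same proofs. By (4), each new trial has probability between $H^{-d-0.02}$ and $H^{-d+0.02}$. Here $d=(u_j-6)_+$ if $z_j=0$, and $d=(6-u_j)_+$ if $z_j=1$.

For $\alpha_z$ we always have $d=0$. The other eight trials of a round each have probability at least $H^{-17}$, and the seed has probability at least $((1-b)/2)^h=H^{-O(1)}$. Thus
$$P_T(\alpha_z)\ge H^{-176N-O(1)}.$$

Say that $\alpha$ *errs* in round $j$ if $z_j\ne\mathbf 1[u_j(\alpha)\ge6]$. For each $\alpha$, at most one round has $|u_j-6|<1$. Indeed, after such a round Lemma 4 gives $u_{j+1}>11$, and all later values are at most $0.01$. Every other error contributes a factor at most $H^{-1960}$. For large $N$, a rate with more than $N/4$ errors therefore satisfies
$$P_T(\alpha)\le H^{-490N+1960}\le e^{-N}P_T(\alpha_z).$$

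Since $u_j(\alpha)$ depends only on earlier bits, the number of errors of a fixed $\alpha$ under uniform $z$ is binomial with parameters $N$ and $1/2$. By Hoeffding's inequality and averaging, there is a $z$ for which the rates with at most $N/4$ errors have $\varphi$-measure at most $e^{-N/8}$. For this $z$,
$$\int P_T\,d\varphi\le(e^{-N/8}+e^{-N})\max_{\alpha\in I}P_T(\alpha).\qquad■$$

## 6. Conclusion

Replacing the start vector of Fixed Share by past posteriors raises the cost of matching the best switching rate from logarithmic to linear under the entropic loss. Under the square loss, for fixed intervals of small rates, the cost is at least nearly linear. The tracking bounds of Bousquet and Warmuth are unaffected, and a learner can still compete cheaply with any polynomial-size set of rates. Our results show that no such set represents the whole interval in the worst case.

Several questions remain open. We do not know whether polynomially many experts suffice in Corollary 9, or whether the logarithmic factors for the square loss can be removed. The regret for Uniform Past with a constant number of experts is also unknown. Finally, it is open whether the guarantee of Theorem 10 can be attained in polynomial time.

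## References

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012.

S. de Rooij and T. van Erven. Learning the switching rate by discretising Bernoulli sources online. In *AISTATS*, 2009.

R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3):992–1017, 2017.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *NIPS*, 2012.

W. M. Koolen and S. de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.

T.-Y. Li and J. A. Yorke. Period three implies chaos. *American Mathematical Monthly*, 82(10):985–992, 1975.

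C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. In *NIPS*, 2003.

J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. arXiv:2106.13021, 2021.

H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131(2):331–360, 1994.

J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.
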